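# On the Approximability of Lifted Temporal Inference with Persistent Relations and Individual Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Static lifted inference is polynomial in the domain size $n$ for all two-variable models. Over time, two things break this guarantee: relations that persist from one time step to the next, and observations that tell individuals apart. We show that both can be handled once a small relative error is allowed. If the influence on each individual is bounded and fades with time, then filtering, prediction, and hindsight queries over $T$ time steps can be answered to relative error $\varepsilon$ in randomised time $n^{O(\log n)}\,\mathrm{poly}(T,1/\varepsilon)$, under arbitrary unary evidence. The bound on the influence may be any constant. The same running time holds for models without persistent relations whose individuals interact through counts with unrestricted strength. Under the randomised exponential time hypothesis, the exponent $\log n$ is optimal for both classes.

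## 1 Introduction

In the static case, lifted inference is complete for $FO^2$, the class of models with at most two logical variables per parametric factor (parfactor). In the temporal case, the known guarantees exclude inter-slice parfactors that connect a binary relation to its own past. They also require evidence that keeps individuals indistinguishable. Thus, they do not cover a population whose members form lasting ties and are observed one by one. In this paper, we determine the complexity of approximate inference in such models when influence is bounded and fades.

Poole introduces lifted variable elimination [22], and Milch et al. add counting [19]. Van den Broeck [25] and Taghipour et al. [24] prove completeness for $FO^2$. Gehrke, Braun, and Möller propose the lifted dynamic junction tree algorithm (LDJT) [9]. Gehrke shows that LDJT can be forced to ground when a binary relation persists, and conjectures that no lifted algorithm using temporal conditional independences is complete for $FO^2$ [8]. To counter evidence, Gehrke, Möller, and Braun merge similar groups [10]. Their error bound follows Boyen and Koller [3] and depends on the error of each merge and on the mixing rate of the whole process. For individual-based epidemic models, Ju et al. design particle filters [16], and Rimella et al. prove consistency of an approximate likelihood for a fixed horizon and data drawn from the model [23]. Closest in technique, Koehler, Lee, and Risteski approximate Ising models with few large eigenvalues [17]. Their running time is exponential in the number of such eigenvalues, which grows with $T$ in an unrolled model.

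We contribute

1. a forward algorithm whose messages are indexed by $O(\log n)$ consecutive vectors of counts,
2. a proof that it is an $n^{O(\log n)}$ approximation scheme for $FO^2$ models with fading relations, including the inter-slice pattern that [8] has to exclude,
3. the same guarantee for models with arbitrarily strong interactions through counts, and
4. a lower bound of $n^{\Omega(\log n)}$ for one model that lies in both classes.

All bounds hold for worst-case evidence. We do not assume that the process as a whole mixes, so the population may have phase transitions and remember its initial state forever. Instead, we prove that the *individuals* are forgotten once suitable counts are given.

We first define the model classes and the algorithm. Then, we prove completeness for the two classes, analyse the complexity, and conclude.

## 2 Preliminaries

We use parameterised probabilistic dynamic models [8], written in a normal form.

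### 2.1 Two-Variable Models over Time

There are $n$ individuals and time steps $1,\dots,T$. We group the parameterised random variables (PRVs) of step $t$ as follows.

- The *global state* $g_t$ lists the propositional variables.
- The *type* $x_{i,t}\in\Sigma$ lists the ground variables that mention only individual $i$. We put $q=|\Sigma|$.
- The *pair state* $m_{ij,t}$ lists those that mention both $i$ and $j$.

Several domains can be merged by making the sort an observed part of the type. We write $H_t$ for the histogram of the types in the slice $x_t$. Grounding an $FO^2$ model gives the weight

$$
\prod_t \Big[\,\omega_t(g_{t-1},g_t)\prod_i u_{i,t}(x_{i,t})\,\phi_t(x_{i,t-1},x_{i,t})\prod_{i<j}A^{z_{ij,t}}(m_{ij,t-1},m_{ij,t})\Big]. \tag{1}
$$

All potentials are non-negative, and $\phi_t$ may also depend on $g_{t-1},g_t$. The *context* $z_{ij,t}$ consists of the global states and the types of $i$ and $j$ at $t-1$ and $t$. For $t=1$, the arguments at $t-1$ are absent, so $A^z$ is a row vector. Summing out the states of one pair leaves the *pair weight* $\Phi(x_i,x_j)=A^{z_1}\cdots A^{z_T}\mathbf 1$, which is symmetric in the two trajectories.

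### 2.2 Evidence and Queries

The functions $u_{i,t}\ge0$ and $\omega_t\ge 0$ are arbitrary. They carry hard or soft evidence, which may differ for every individual and time step. Let $Z$ be the sum of (1) over all assignments. A filtering, prediction, or hindsight query is a ratio of two such sums. Therefore, we look for an *approximation scheme*, which returns $\hat Z$ with $|\hat Z-Z|\le\varepsilon Z$ with probability at least $3/4$. Taking medians reduces the failure probability.

Running times count arithmetic operations and evaluations of potentials, $\exp$, and $\log$. Constants may depend on the numbers of states and on the parameters $D,\lambda$ below, but never on $n$, $T$, or the evidence. We assume that $n$ exceeds such a constant, since otherwise the interface algorithm [21] is exact in time $O(T)$.

### 2.3 Two Model Classes

Fix any $D\ge 1$ and $\lambda\in(0,1)$. In both classes, we require

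$$e^{-D}\le\phi_t\le e^{D}. \tag{2}$$

**Definition 1.** A model is *fading* if (2) holds and the row vectors over pair states have coordinates $(s,y)\in\mathbb R\oplus U$, for a normed space $U$, in which every $A^z$ has the form

$$
\begin{pmatrix}a&b\\ c&\Lambda\end{pmatrix},\qquad |a-1|\le \frac Dn,\quad \|b\|\le \frac Dn,\quad \|c\|\le D,\quad \|\Lambda\|\le\lambda .
$$

The initial row vectors have the form $(a,b)$, and $\mathbf 1$ has the form $(1,c)^{\mathsf T}$, with the same bounds. The coordinates and the norm are given with the model and may depend on $n$.

The definition covers the two usual ways of keeping the influence on an individual bounded as $n$ grows.

*Sparse relations.* Let $s$ be the coordinate of the state "unrelated" and use the $\ell_1$ norm on the other states. Then ties appear with weight $O(1/n)$ and survive a step with weight at most $\lambda$. An existing tie may interact with both endpoints with constant strength.

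*Dense relations with scaled weights*, as in domain-size aware models [20]. Let $A^z=A+O(1/n)$ for a fixed positive stochastic matrix $A$, and let the initial vectors be within $O(1/n)$ of a fixed distribution. Let $s$ be the coefficient of the stationary distribution of $A$, and let $U$ be the vectors of sum zero with the norm $\|y\|_1/n$. Since $A$ contracts $U$, the bounds hold for suitable $D,\lambda$.

**Definition 2.** A *counting model* has the form (1) and satisfies (2), with two changes. The pair potentials depend only on step $t$, and $\omega_t$ and $\phi_t$ may depend in any way on $H_{t-1}$ and $H_t$.

In a counting model, summing out the pair states of step $t$ gives a function of $(g_t,H_t)$, which we absorb into $\omega_t$. No scaling with $n$ is required. For instance, the class contains every fixed $FO^2$ model whose inter-slice parfactors are positive and have at most one logical variable. Its intra-slice parfactors are unrestricted.

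## 3 Temporal Memory and Lifted Solutions

We first look at why short memory does not by itself give a lifted solution. Then, we derive the property that does.

**Example 1.** The model on which LDJT grounds in [8] has an inter-slice parfactor over $M_{t-1}(X,Y)$, $L_{t-1}(X)$, and $M_t(X,Y)$. With the potentials of a sparse relation, it is fading. The total influence of step $t-\ell$ on step $t$ can be of order $n\lambda^\ell$, so a message has to cover $\Theta(\log n)$ steps. An individual has $n^{\Theta(1)}$ trajectories of that length. Hence, count-converting them produces $\exp(n^{\Theta(1)})$ histograms.

We instead enumerate a constant number of counts per step and sample everything else. Suppose that each step has a *summary* $y_t$, which includes $g_t$ and takes $n^{O(1)}$ values. Suppose also that $Z=\sum_{x,y}w(x,y)$, where $w$ is a product of factors and each factor depends on an interval of steps. A *history* $h$ assigns types and summaries to steps $1,\dots,t$. For a sequence $\mathbf c$ of summaries of the next steps, let $Z(h;\mathbf c)$ be the product of the factors that end in these steps, summed over the types in these steps.

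**Definition 3.** The model is *$(W,R)$-forgetful* if the following holds. For every $t$ and every sequence $\mathbf c\mathbf c'$ of summaries of steps $t+1,\dots,T$ with $|\mathbf c|=W$, there is a number $\Gamma\ge0$ such that all histories $h$ of length $t$ satisfy

$$\Gamma\, Z(h;\mathbf c)\le Z(h;\mathbf c\mathbf c')\le R\,\Gamma\, Z(h;\mathbf c).$$

The factor $R$ need not be close to one. The following algorithm combines look-ahead sampling [6] with a separate sample for each state of a dynamic programme, as in [1].

**Algorithm 1.** Cut time into blocks of length $W$, of which the last may be shorter. A *particle* is a weighted pair $(h,\mathbf c)$, where $\mathbf c$ summarises the block after $h$. Particles of weight zero are dropped.

1. For every $\mathbf c$, create the particle $(\emptyset,\mathbf c)$ with weight $Z(\emptyset;\mathbf c)$.
2. While another block remains, build a new set of particles. For each summary sequence $\mathbf c'$ of that block, do the following.
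   - Give each old particle $(h,\mathbf c)$ of weight $s$ the score $s\,Z(h;\mathbf c\mathbf c')/Z(h;\mathbf c)$. Let $S$ be the total score.
   - Repeat $N$ times independently: choose an old particle in proportion to its score, and draw the types of both blocks in proportion to their term in $Z(h;\mathbf c\mathbf c')$. Extend $h$ by $\mathbf c$ and the types of the first block to obtain $h'$. Create $(h',\mathbf c')$ with weight $S/N$.
3. Return the total weight.

**Lemma 1.** *For a $(W,R)$-forgetful model, Algorithm 1 is an approximation scheme with $N=\lceil CRT/\varepsilon^2\rceil$, for a large constant $C$. This remains true if initial weights and scores are only correct up to a factor $e^{\pm\eta}$, where $\eta=\varepsilon^2/(CT)$.*

*Proof.* Let $V(h,\mathbf c)=\sum_{\mathbf c''}Z(h;\mathbf c\mathbf c'')/Z(h;\mathbf c)$, where $\mathbf c''$ runs up to step $T$. Let $X_r$ be the weighted sum of $V$ over the particles after round $r$. With exact scores, $X_0=Z$, the last $X_r$ is the output, and the definition of a round gives $\mathbb E[X_{r+1}\mid\text{past}]=X_r$.

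For fixed $\mathbf c'$, the values $V(h',\mathbf c')$ lie within a factor $R$ of each other. Thus, the contribution of $\mathbf c'$ has variance at most $R/N$ times its squared mean. The contributions are conditionally independent, so $\mathbb E[X_{r+1}^2\mid\text{past}]\le(1+R/N)X_r^2$. Inexact scores change the mean by at most $e^{\pm\eta}$ and the bound on the second moment by at most $e^{2\eta}$. Hence,

$$\mathbb E(\hat Z-Z)^2\le\big(e^{2\eta T}(1+R/N)^T-2e^{-\eta T}+1\big)Z^2=O(\varepsilon^2Z^2/C),$$

and Chebyshev's inequality applies. ∎

To prove forgetfulness, fix $h$, $\mathbf c$, $\mathbf c'$, and the types $x^+$ after the block of $\mathbf c$. Call this block the *window* and renumber it as $1,\dots,W$. Among the factors that depend on types, let $e^{E_-}$ be the product of those that start before the window and end in it. Let $e^{E_+}$ be the product of those that start in it and end after it. For $\alpha,\beta\in[0,1]$, put

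$$Z_{\alpha\beta}=\sum_{x_1,\dots,x_W}(\text{type-dependent factors inside the window})\;e^{\alpha E_-+\beta E_+}.$$

Suppose that the factors reaching across the whole window have a product in $[1/2,2]$, and that whenever $Z_{00}>0$,

$$\Big|\log\frac{Z_{11}Z_{00}}{Z_{10}Z_{01}}\Big|\le L. \tag{3}$$

Up to a factor $2$, the ratio $Z(h;\mathbf c\mathbf c')/Z(h;\mathbf c)$ is a sum over $x^+$ of $Z_{11}/Z_{10}$, with coefficients that do not depend on $h$. The ratio $Z_{01}/Z_{00}$ does not depend on $h$ either. Therefore, (3) gives forgetfulness with $R=4e^{2L}$.

## 4 Completeness

We begin with a negative result, which shows that positive potentials alone do not suffice.

**Theorem 2.** *There is a fixed $FO^2$ model with positive potentials and no binary PRV for which approximating $Z$ within a factor $2$ under unary evidence is NP-hard.*

*Proof.* Take a CNF formula with $T$ variables and $n\ge3T$ clauses, repeating clauses if necessary. Individuals are clauses, and the global bit $g_t$ is the value of variable $t$. An observed PRV $O_t(X)$ says how variable $t$ occurs in clause $X$. A flag $S_t(X)$ starts false and is observed to be true at $T$. A parfactor over $g_t,O_t(X),S_{t-1}(X),S_t(X),O_t(Y)$ has the value $1$ if $S_t(X)$ equals "$S_{t-1}(X)$, or $g_t$ satisfies $X$", and the value $1/2$ otherwise. Because of $Y$, each violation costs $2^{-n}$. A satisfiable formula gives $Z\ge1$. An unsatisfiable one gives $Z\le2^T((1+2^{-n})^{nT}-1)\le1/8$ for large $T$. ∎

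In this model, an individual's past has influence of order $n$ on its present. Definitions 1 and 2 rule that out, and they suffice.

**Theorem 3.** *With suitable summaries and $W=O(\log n)$, every fading model is $(W,O(1))$-forgetful, and every counting model is $(W,n^{O(\log n)})$-forgetful.*

We prove the two cases in turn.

### 4.1 Fading Models

For an interval $I$ of steps, let $p_I$ be the empirical distribution of the $n$ partial trajectories $x_{i,I}\in\Sigma^I$. We measure derivatives as multilinear forms with respect to the $\ell_1$ norm. Put $\gamma=(1+\lambda)/2$.

**Lemma 4.** *Summing out all pair states of a fading model leaves the weight*

$$\prod_t\omega_t\prod_{i,t}u_{i,t}(x_{i,t})\,\exp\Big(n\sum_IF^0_I(p_I)\Big).$$

*Each $F^0_I$ is a quadratic polynomial determined by the global states in $I$. On the simplex, $F_I^0$ and its derivatives are bounded by $D_1\gamma^{|I|}$ for a constant $D_1$.*

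*Proof.* A matrix $A^z$ maps $(1,y)$ to $r\,(1,y')$, where $r=a+yc$ and $y'=(b+y\Lambda)/r$. For large $n$, the map $y\mapsto y'$ preserves the ball of radius $2D/((1-\lambda)n)$. On this ball, its Lipschitz constant is $\lambda+O(1/n)\le\gamma$, and $\log r$ is $O(1/n)$ and $O(1)$-Lipschitz in $y$.

Treat the final multiplication by $\mathbf 1$ as step $T+1$. Let $r_{s,t}$ be the value of $r$ at step $t$ when the recursion starts from $y=0$ just before step $s$, and put $r_{t+1,t}=1$. Then

$$\log\Phi=\sum_t\log r_{1,t}=\sum_{s\le t}\log\frac{r_{s,t}}{r_{s+1,t}} .$$

The summand is $O(\gamma^{t-s}/n)$ and depends only on steps $s-1,\dots,t$. Hence, $\log\Phi=\frac1n\sum_IK_I(x_{i,I},x_{j,I})$ with $|K_I|=O(\gamma^{|I|})$. As $\Phi$ is symmetric, we may symmetrise each $K_I$. Now

$$\frac1n\sum_{i<j}K_I(x_{i,I},x_{j,I})=\frac n2\,p_I^{\mathsf T}K_Ip_I-\frac12\sum_ap_I(a)K_I(a,a).$$

By (2), the factors $\phi_t$ add bounded linear terms to the $F_I^0$ with $|I|\le2$. ∎

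**Summaries.** We make the short terms concave by conditioning on noisy counts. Gaussian noise is the usual choice for such a step [14, 17]. Here, it would add fields that grow with the number of interval lengths treated, and these fields could lengthen the memory of the individuals. We avoid this by deriving the noise from the hyperbolic entropy of Ghai, Hazan, and Singer [11], whose slope is only logarithmic in the dimension.

Let $k$ be a constant chosen below. For $\ell\le k$, put $d=q^\ell$. Define $\chi$ by $\chi(0)=\chi'(0)=0$ and $\chi''(s)=(s^2+d^{-2})^{-1/2}$, and let

$$\psi_\ell(z)=4D_1\gamma^\ell\sum_{a\in\Sigma^\ell}\chi(z_a).$$

For $\|z\|_1\le3$, we have $|\chi'(z_a)|\le\log(1+6d)=O(\ell)$. Further, by Cauchy–Schwarz,

$$\nabla^2\psi_\ell(z)[v,v]\ge\frac{4D_1\gamma^\ell\|v\|_1^2}{\sum_a(|z_a|+1/d)}\ge D_1\gamma^\ell\|v\|_1^2 .$$

For every $I$ of length $\ell\le k$, add a variable $Y_I\in\mathbb Z^d$ with $\|Y_I\|_1\le2n$ and the factor $\exp(-n\psi_\ell(p_I-Y_I/n))/\mathcal N_I(x)$. Here, $\mathcal N_I(x)$ normalises the sum over $Y_I$, so $Z$ is unchanged. The summary $y_t$ consists of $g_t$ and the $Y_I$ whose interval ends at $t$. It has $n^{O(1)}$ values.

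Without the restriction on $\|Y_I\|_1$, the normaliser would be at least $1$ and independent of $x$, because $np_I$ is integral. Every omitted term has $\|np_I-Y_I\|_1>n$. By convexity, such a term is at most $\exp(-\Omega(\|np_I-Y_I\|_1))$. Thus, $\mathcal N_I$ is constant up to a factor $1+e^{-\Omega(n)}$. Replacing the $O(W)$ normalisers that meet a window by constants changes $R$ by a constant factor, so we ignore them in this subsection.

Put $F_I=F_I^0-\psi_{|I|}(\cdot-Y_I/n)$ for $|I|\le k$, and $F_I=F_I^0$ otherwise. For all values of the summaries, we have three properties.

- **(P1)** $F_I$ and $\nabla F_I$ are bounded by $C_1e^{-c_1|I|}$, where $C_1,c_1>0$ *do not depend on $k$*.
- **(P2)** $F_I$ is concave if $|I|\le k$, and $\|\nabla^2F_I\|\le D_1\gamma^{|I|}$ otherwise.
- **(P3)** $\nabla^2F_I$ and $\nabla^3F_I$ are $O(e^{-c_1|I|})$, with a constant that depends on $k$.

A *window distribution* fixes the summaries and all types outside an interval $J$, and is given by

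$$\mu(x_J)\propto\prod_{i}\prod_{t\in J}u_{i,t}(x_{i,t})\;e^{nF(p)},\qquad F(p)=\sum_{I\cap J\ne\emptyset}\kappa_IF_I(p_I),\quad\kappa_I\in[0,1].$$

Here, $p$ is the empirical distribution of whole trajectories. Let $\mu_i$ be the law of trajectory $i$ given all the others. One individual moves $p_I$ by at most $2/n$. Hence, by (P1), $\mu_i$ satisfies the hypothesis of the next lemma. We write $\delta_t(f)$ for the largest change of $f$ when only coordinate $t$ changes.

**Lemma 5.** *Let $\pi(a)\propto\prod_{t\in J}u_t(a_t)\exp(\sum_Ih_I(a))$, where $h_I$ depends only on $a_{I\cap J}$ and has oscillation at most $2C_1e^{-c_1|I|}$. There are $C_2,c_2>0$, depending only on $C_1$ and $c_1$, such that:*

*(a) $|\mathrm{Cov}_\pi(f,f')|\le C_2\sum_{s,t}e^{-c_2|s-t|}\delta_s(f)\delta_t(f')$.*

*(b) The marginals of the signed measure $\zeta=(f-\mathbb E_\pi f)\,\pi$ satisfy $\sum_{|I|=\ell}\|\zeta_I\|_1^2\le C_2\ell^2\,\mathrm{Var}_\pi f$.*

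*Proof.* We use the coupling of Bressaud, Fernández, and Galves [4]. Suppose that two pasts agree in their last $m$ positions. Only intervals that span these positions distinguish their futures. Thus, the two laws of the future have density ratio at least $e^{-v_m}$, where $v_m=O(e^{-c_1m})$.

Couple the futures maximally, one position at a time. After a disagreement, the next one occurs $m+1$ steps later with probability at most $v_m$. With probability at least $\eta_0=e^{-\sum_mv_m}$, there is no next one. Choose $c_2>0$ with $\sum_mv_m(e^{c_2(m+1)}-1)\le\eta_0/2$. The waiting time $\tau$ then satisfies $\mathbb E[e^{c_2\tau};\tau<\infty]\le1-\eta_0/2$. Summing over the number of disagreements, the futures differ $r$ steps later with probability at most $(2/\eta_0)e^{-c_2r}$.

Reveal the coordinates in order. By the coupling, the martingale difference of $f$ at $t$ is at most $(2/\eta_0)\sum_{s\ge t}e^{-c_2(s-t)}\delta_s(f)$ in absolute value. Multiplying the differences of $f$ and $f'$ and summing over $t$ gives (a).

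For (b), put $e_I=\|\zeta_I\|_1$ and $f'(a)=\sum_{|I|=\ell}e_I\,\mathrm{sign}\,\zeta_I(a_I)$. Then $\mathrm{Cov}(f,f')=\sum_Ie_I^2$ and $\delta_t(f')\le2\sum_{I\ni t}e_I$. By (a), $\mathrm{Var}f'=O(\ell^2\sum_Ie_I^2)$. Cauchy–Schwarz gives (b) after enlarging $C_2$. ∎

Since $C_2$ does not depend on $k$, we can now fix $k$ such that

$$D_1C_2\sum_{\ell>k}\ell^2\gamma^\ell\le\tfrac14 . \tag{4}$$

Let $\mathbb E_i$ average over $\mu_i$. The Markov chain $P=\frac1n\sum_i\mathbb E_i$ resamples the trajectory of a random individual.

**Lemma 6.** *For every window distribution with $|J|\le n^{1/3}$, the chain $P$ has spectral gap at least $1/(2n)$.*

*Proof.* We use the discrete Bochner method of Boudou et al. [2], recently applied to spin glasses by Wang [26]. Put $\mathcal L=\sum_i(1-\mathbb E_i)$ and $\mathcal E=\langle f,\mathcal Lf\rangle=\sum_i\mathbb E\,\mathrm{Var}_{\mu_i}f$. It suffices to prove $\|\mathcal Lf\|^2\ge\mathcal E/2$. Then all non-zero eigenvalues of $\mathcal L$ are at least $1/2$, and the kernel consists of the constants because the support of $\mu$ is a product.

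Let $\partial_{ia}f(x)$ be the change of $f$ when trajectory $i$ is replaced by $a$. Then

$$\|\mathcal Lf\|^2=\mathcal E+\sum_{i\ne j}\sum_{x,a,b}\mu(x)\mu_i(a)\mu_j(b)\,\partial_{ia}f\,\partial_{jb}f. \tag{5}$$

Fix $i\ne j$ and all other trajectories. Write the conditional law of $(x_i,x_j)$ as $\sigma(a)\sigma'(b)\rho(a,b)$, where $\sigma,\sigma'$ are its marginals. For $(x_i,x_j)=(a',b')$, the weight in (5) is proportional to

$$\sigma(a')\sigma'(b')\sigma(a)\sigma'(b)\;\rho(a',b')\rho(a,b')\rho(a',b).$$

After multiplication by $\rho(a,b)$, it is invariant under exchanging $a$ with $a'$ and under exchanging $b$ with $b'$. Over the four arrangements, $\partial_{ia}f\,\partial_{jb}f$ sums to $(\partial_{ia}\partial_{jb}f)^2\ge0$. Therefore, multiplying each weight in (5) by $1-\rho(a,b)$ gives a lower bound.

By (P3), $\nabla^2F$ and $\nabla^3F$ are $O(|J|)$. The conditional law of the pair is proportional to $\mu_i(a)\mu_j(b)e^{\xi(a,b)}$, where $\xi$ is the mixed difference of $nF$, namely

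$$\xi(a,b)=\tfrac1n\nabla^2F(p)[\mathbf e_a-\mathbf e_{x_i},\mathbf e_b-\mathbf e_{x_j}]+O(|J|/n^2).$$

Here, $\mathbf e_a$ is the point mass at $a$. Dividing by the marginals centres $\xi$ in both arguments, up to $O(\max\xi^2)$. Hence,

$$\rho(a,b)-1=\tfrac1n\nabla^2F(p)[\mathbf e_a-\mu_i,\mathbf e_b-\mu_j]+O(|J|^2/n^2).$$

Let $\zeta_i=(f-\mathbb E_if)\mu_i$, which equals $\sum_a\mu_i(a)\,\partial_{ia}f\,(\mathbf e_a-\mu_i)$. We obtain

$$\|\mathcal Lf\|^2\ge\mathcal E-\frac1n\,\mathbb E\,\nabla^2F\Big[\sum_i\zeta_i,\sum_i\zeta_i\Big]-O(|J|^2/n)\,\mathcal E .$$

The last term covers the remainder, by Cauchy–Schwarz and $\sum_i\mathbb E\sum_a\mu_i(a)(\partial_{ia}f)^2=2\mathcal E$. It also covers the added terms $i=j$, as $\|\zeta_i\|_1^2\le\mathrm{Var}_{\mu_i}f$. By (P2), Lemma 5(b), and (4),

$$\frac1n\nabla^2F\Big[\sum_i\zeta_i,\sum_i\zeta_i\Big]\le\sum_{|I|>k}D_1\gamma^{|I|}\sum_i\|\zeta_{i,I}\|_1^2\le\frac14\sum_i\mathrm{Var}_{\mu_i}f .$$

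As $|J|^2/n\to0$, the claim follows. ∎

Next, we turn the gap into decay in time by bounding how fast the chain spreads information, a standard route for spin systems [18].

*Proof of Theorem 3 for fading models.* Let $J=\{1,\dots,W\}$. The distribution with normaliser $Z_{\alpha\beta}$ is a window distribution, and $\partial_\alpha\partial_\beta\log Z_{\alpha\beta}=\mathrm{Cov}(E_-,E_+)$. Put $c=\min(c_1,c_2)/4$ and

$$\|f\|_*=\sum_i\sum_{t\in J}e^{c(W-t)}\delta_{i,t}(f).$$

By (P1), $|E_\pm|=O(n)$, $\delta_{i,t}(E_-)=O(e^{-c_1t})$, and $\|E_+\|_*=O(n)$.

Change $x_{j,s}$ for some $j\ne i$. This multiplies $\mu_i$ by $e^{f'}$, up to normalisation, where $\delta_t(f')=O(e^{-c_1|s-t|}/n)$ by (P3). Lemma 5(a) applies to all intermediate tilts $e^{\vartheta f'}$ with $0\le\vartheta\le1$. Integrating over $\vartheta$ yields

$$\delta_{j,s}(\mathbb E_if)\le\delta_{j,s}(f)+O(1/n)\sum_te^{-2c|s-t|}\delta_{i,t}(f).$$

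Also, $\delta_{i,s}(\mathbb E_if)=0$. Summing with the weights gives $\|Pf\|_*\le(1+O(1/n))\|f\|_*$. By Lemma 5(a) again,

$$|\mathrm{Cov}(E_-,f-Pf)|=\Big|\frac1n\sum_i\mathbb E\,\mathrm{Cov}_{\mu_i}(E_-,f)\Big|=O(e^{-cW}/n)\,\|f\|_* .$$

We sum this bound over $f=P^mE_+$ for $m<M=\lceil6n\log n\rceil$. Lemma 6 bounds the remaining term $\mathrm{Cov}(E_-,P^ME_+)$ by $O(n^2e^{-M/2n})$. Thus,

$$|\mathrm{Cov}(E_-,E_+)|\le n^{O(1)}e^{-cW}+O(1/n),$$

with constants independent of $W$. For $W=\lceil C\log n\rceil$ with $C$ large, this gives (3) with $L=1$. By (P1), the terms reaching across the window add up to $O(n\sum_{\ell>W}\ell e^{-c_1\ell})=o(1)$. ∎

### 4.2 Counting Models

Here, the summary is $y_t=(g_t,H_t)$, with a factor that forces $x_t$ to have histogram $H_t$. Given the summaries, the individuals are independent Markov chains conditioned on their histograms. We replace the conditioning by a tilt.

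Assume $Z_{00}>0$. Set $u_{i,t}(a)=0$ whenever no slice with histogram $H_t$ and positive weight has $x_{i,t}=a$. This changes no $Z_{\alpha\beta}$. Averaging over the slices with histogram $H_t$ now gives every individual a distribution of full support. Therefore, $H_t$ lies in the relative interior of the convex hull of the possible histograms.

In $Z_{\alpha\beta}$, replace the constraints by the factor $\exp\sum_t\theta_t\cdot(\mathrm{hist}(x_t)-H_t)$. By the previous paragraph, the logarithm of the resulting sum attains its minimum over $\theta$. Call the minimum $\Psi_{\alpha\beta}$ and the corresponding distribution $\nu$. Under $\nu$, the individuals are independent Markov chains, $\mathbb E_\nu\mathrm{hist}(x_t)=H_t$, and

$$Z_{\alpha\beta}=e^{\Psi_{\alpha\beta}}\;\nu\big(\mathrm{hist}(x_t)=H_t\text{ for all }t\big). \tag{6}$$

Put $K=e^{8D}$. By (2), the law of $x_{i,t}$ given any other coordinates is within a factor $K$ of its marginal.

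**Lemma 7.** *The probability in (6) is at least $n^{-O(W)}$.*

*Proof.* We first consider one slice $t$. Let $\pi_i$ be the law of $x_{i,t}$ given the other slices, and let $\bar\pi_i$ be its marginal, so that $\sum_i\bar\pi_i=H_t$. Put

$$\Delta=\sum_i(\pi_i-\bar\pi_i),\qquad \mathcal V(\theta)=\sum_i\mathrm{Var}_{\bar\pi_i}\theta,\qquad\xi=\sup_{\mathcal V(\theta)\le1}(\theta\cdot\Delta)^2,$$

and let $\mathrm{cost}_t=-\log\nu(\mathrm{hist}(x_t)=H_t\mid x_{t-1},x_{t+1})$.

Choose $\theta$ such that the tilted laws $\pi_i^\theta\propto\pi_ie^\theta$ sum to $H_t$. Suppose that the sorted values of $\theta$ have a gap larger than $2\log K$. The types above the gap then have at least as much mass under $\pi_i^\theta$ as under $\bar\pi_i$. They have strictly more if the support of $\bar\pi_i$ meets both sides. As the totals agree, no support meets both sides. Thus, $\theta$ oscillates by at most $2q\log K$ on each support. Taylor's formula gives, for a constant $c>0$,

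$$\theta\cdot H_t-\sum_i\log\mathbb E_{\pi_i}e^\theta\le-\theta\cdot\Delta-c\,\mathcal V(\theta)\le\frac{\xi}{4c} .$$

The matrix with $H_t(a)$ copies of the column $(\pi_i^\theta(a)/H_t(a))_i$ for each $a$ is doubly stochastic. By the theorem of Egorychev and Falikman [7], every doubly stochastic $n\times n$ matrix has permanent at least $n!/n^n$. Hence, the tilted laws produce $H_t$ with probability at least

$$\frac{n!}{\prod_aH_t(a)!}\prod_a\Big(\frac{H_t(a)}n\Big)^{H_t(a)}\ge(n+1)^{-q}.$$

Undoing the tilt gives $\mathrm{cost}_t=O(\log n+\xi)$.

For fixed $\theta$, the terms $\theta\cdot(\pi_i-\bar\pi_i)$ are independent, centred, and bounded by $K(\mathrm{Var}_{\bar\pi_i}\theta)^{1/2}$. Further, $\xi$ is the sum of $(\theta\cdot\Delta)^2$ over at most $q$ vectors that are orthonormal for $\mathcal V$. Hoeffding's inequality gives $\mathbb E_\nu e^{c'\xi}\le2$ for a constant $c'>0$. By the entropy inequality, every law $\varrho$ satisfies

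$$\mathbb E_\varrho\,\mathrm{cost}_t=O\big(\log n+\mathrm{KL}(\varrho\,\|\,\nu)\big). \tag{7}$$

To *repair* slice $t$, resample it from $\nu$ given the other slices and $\mathrm{hist}(x_t)=H_t$. By the chain rule, a repair increases $\mathrm{KL}(\cdot\,\|\,\nu)$ by at most the expectation of $\mathrm{cost}_t$. Starting from $\nu$, repair all even slices and then all odd slices.

An even repair reads only untouched slices, so it costs $O(\log n)$ by (7). An odd repair reads at most two even slices. Their joint law is the same as if only they had been repaired, and that would give a divergence of $O(\log n)$. By (7), an odd repair also costs $O(\log n)$. The final law is supported on the event in (6) and has divergence $O(W\log n)$ from $\nu$, which proves the lemma. ∎

*Proof of Theorem 3 for counting models.* By (6) and Lemma 7, it suffices to show $|\partial_\alpha\partial_\beta\Psi_{\alpha\beta}|\le1$. Then (3) holds with $L=O(W\log n)$.

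Let $V_t\subseteq L^2(\nu)$ consist of the centred linear functions of $\mathrm{hist}(x_t)$, and let $\Pi$ be the orthogonal projection onto $\sum_tV_t$. Differentiating the optimality condition for $\theta$ gives

$$\partial_\alpha\partial_\beta\Psi_{\alpha\beta}=\mathrm{Cov}(E_-,E_+)-\langle\Pi E_-,\Pi E_+\rangle. \tag{8}$$

Every transition kernel of an individual under $\nu$ is at least $1/K$ times the next marginal. It therefore contracts centred functions in $L^2$ by $\rho=1-1/K$. By independence and Cauchy–Schwarz, sums $\sum_if_i(x_{i,s})$ and $\sum_if_i'(x_{i,t})$ have correlation at most $\rho^{|s-t|}$. Conditioning once on the odd and once on the even slices shows $\|\sum_tv_t\|^2\ge\frac1{2K}\sum_t\|v_t\|^2$ for all $v_t\in V_t$.

Thus, the Gram operator $\mathsf G$ on $\bigoplus_tV_t$ is at least $1/(2K)$, and its blocks have norm at most $\rho^{|s-t|}$. Following Combes and Thomas [5], multiply block $(s,t)$ by $e^{c(s-t)}$. This is a conjugation. For small $c\in(0,\log(1/\rho)]$, it changes $\mathsf G$ by at most $2\sum_r\rho^r(e^{cr}-1)\le1/(4K)$ in norm. Hence, $\|(\mathsf G^{-1})_{st}\|\le4Ke^{-c|s-t|}$.

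The functions $E_-$ and $E_+$ are sums over individuals on slices $1$ and $W$, with variance $O(n)$. Their projections onto $V_t$ have norms $O(\sqrt n\rho^{t})$ and $O(\sqrt n\rho^{W-t})$. The last term of (8) is the bilinear form $\mathsf G^{-1}$ applied to these projections. Therefore, (8) is $O(nW^2e^{-cW})$, which is at most $1$ for $W=\lceil C\log n\rceil$ with $C$ large. ∎

## 5 Complexity

We first bound the cost of the computations in one window and combine it with Lemma 1. Then, we prove the matching lower bound and compare with exact algorithms.

### 5.1 Upper Bound

**Lemma 8.** *Let $|\mathbf c|\le2W=O(\log n)$. For a counting model, one can compute $Z(h;\mathbf c)$ and sample its terms exactly in time $n^{O(\log n)}$. For a fading model, one can do so with relative error $\eta$, and with failure probability and total variation error $\delta$, in time $\mathrm{poly}(n,T,1/\eta,\log(1/\delta))$.*

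*Proof.* For a counting model, add the individuals one at a time and keep the partial histograms of all slices. There are at most $(n+1)^{2qW}$ states and $q^{2W}$ choices per individual. Backtracking yields a sample.

For a fading model, one step of $P$ enumerates $q^{2W}=n^{O(1)}$ trajectories. Start at a maximiser of $\prod u_{i,t}$. Since $|nF|=O(nW)$, this state has probability $e^{-O(nW)}$, so Lemma 6 gives polynomial mixing time. To estimate the sum, raise the coefficients $\kappa_I$ of all intervals ending in the window from $0$ to $1$ in $nW$ equal steps. At $0$, the sum factorises. Each ratio of consecutive sums is the mean, under a window distribution, of a function bounded between two positive constants. Sampling estimates these means. The product of the normalisers $\mathcal N_I$ is computable in polynomial time and constant up to a factor $2$. We include it by rejection sampling and by estimating one more mean. ∎

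**Theorem 9.** *Fading models and counting models have an approximation scheme with running time*

$$n^{O(\log n)}\,\mathrm{poly}(T,1/\varepsilon)$$

*under arbitrary propositional and unary evidence. Queries and evidence may also include binary atoms among a constant number of individuals.*

*Proof.* By Theorem 3, both $R$ and the number of summary sequences of a block are $n^{O(\log n)}$. With $N$ from Lemma 1, Algorithm 1 makes $n^{O(\log n)}T^2/\varepsilon^2$ calls to Lemma 8. We choose $\delta$ well below the inverse of this number and apply a union bound.

For binary atoms, move the named individuals and the pair states among them into the global state. In a fading model, their pair weights with the other individuals add linear terms in Lemma 4. In a counting model, they add functions of $(g_t,H_t)$. ∎

### 5.2 Lower Bound

The randomised exponential time hypothesis (ETH) [15] states that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $v$ variables in time $O(2^{cv})$.

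**Theorem 10.** *There is a stationary model that is both fading and counting and has the following property. Under randomised ETH, there is a $c>0$ such that no randomised algorithm with running time $n^{c\log n}\,T^{O(1)}$ answers its filtering queries under unary evidence to additive error $1/3$.*

The idea is to tune the population to a critical point, where the counts of a slice can freely encode $\Theta(\log n)$ bits. Individuals remember $\Theta(\log n)$ steps well enough to check equations between these counts.

*Proof.* **The model.** The global state is a bit $g$ with a uniform prior, and it never changes. The query asks for $g$. A type consists of an observed instruction, a register $r\in\{\pm1\}$, and four spins in $\{-1,0,1\}$ with weights $\frac16,\frac23,\frac16$. The new register $r_t$ has weight $\frac12(1+\frac12r_tm)$, where the instruction determines $m$ as follows.

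- *Start*: $m$ is the product of a specified subset of the current spins.
- *Continue*: $m$ is $r_{t-1}$ times such a product.
- *Idle*: $m=0$.
- *Stop* with sign $\varsigma$: $m=0$, and there is an additional factor $1+\frac12g\varsigma r_{t-1}$.

Let $\sigma_{i,t}$ be the sum of the four spins. In every step, each pair has the factor $1+3\sigma_{i,t}\sigma_{j,t}/(4n)$. The model satisfies Definitions 1 and 2.

Suppose that an individual executes one *start*, then $w-1$ times *continue*, then *stop*, and is otherwise idle. Summing out its registers leaves the factor $1+g\varsigma a\prod s$, where $a=2^{-w-1}$ and the product is over the selected spins.

Up to a bounded factor, the pair factors of step $t$ multiply to $\exp(\frac3{8n}(\sum_i\sigma_{i,t})^2)$. This is proportional to $\int\exp(\theta_t\sum_i\sigma_{i,t}-\frac23n\theta_t^2)\,d\theta_t$ [14]. A spin has the moment generating function $\varphi(\theta)=(2+\cosh\theta)/3$. Put $\tau=\varphi'/\varphi$ and $f(\theta)=(\varphi(\theta)e^{-\theta^2/6})^{4n}$. Summing out the spins gives

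$$\frac{\Pr(g=1\mid\text{evidence})}{\Pr(g=0\mid\text{evidence})}=e^{O(T)}\;\mathbb E\prod_i\Big(1+\varsigma_i\,a\prod\tau(\theta_t)\Big). \tag{9}$$

Here, the $\theta_t$ are independent with density proportional to $f$. The outer product is over the individuals that stop, and the inner product is over the times of their selected spins. The power series of $\varphi$ is dominated termwise by that of $e^{\theta^2/6}$ and agrees with it up to degree five. Hence, $\int f=O(1)$, and $f(\theta)=e^{-O(n\theta^6)}$ near zero.

**From formulas to polynomials.** Take a 3-CNF formula with $v$ variables and $\ell$ clauses, where $2\le\ell\le8v^3$. Put $b=\lceil\sqrt v\rceil$ and pack an assignment into $b$ integers of $b$ bits each. For each clause, introduce a round of $4b+2$ real variables: a copy of the $b$ integers, $b$ bits for each of the three literals, and two slack bits. Impose the following equations.

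- Each copy equals the corresponding copy in the next round.
- Each bit $\beta$ satisfies $\beta(1-\beta)=0$.
- The $b$ bits of a literal are the binary expansion of the copy that contains its variable.
- The values of the three literals sum to $1$ plus the two slack bits.

List the variables round by round as $z_1,\dots,z_{T-1}$. Every equation involves only variables among $w=8b+4$ consecutive positions. A satisfiable formula gives a solution $z^*$ with entries in $[0,2^b]$.

Conversely, suppose that all equations hold with error below $\eta=1/(20\ell2^b)$. Then each bit is within $2\eta$ of $0$ or $1$. After rounding, two expansions of the same integer differ by less than $(2+4\cdot2^b+\ell)\eta<1$, so they agree. The rounded clause equations hold exactly. Thus, the formula is satisfiable.

Let $Q(z)$ be $1$ minus $2\eta^{-2}$ times the sum of the squared errors. It has integer coefficients and degree four. We have $Q(z^*)=1$ in the satisfiable case, and $Q\le-1$ everywhere otherwise.

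**From polynomials to evidence.** Let $\|Q\|$ be the sum of the absolute values of the coefficients. Put

$$B=\max\{1/a,\;T,\;\|Q\|(2^b+1)^4\}=2^{O(\sqrt v)},\qquad n=B^{28},\qquad z_t=B^6\tau(\theta_t).$$

For a monomial of degree $d\ge1$ with coefficient $e$, use $|e|B^{3+6d}$ individuals with $\varsigma=\mathrm{sign}\,e$. They select one spin for each factor of the monomial, using different spins for a repeated variable. For the constant term $e_0$, use $O(|e_0|B^3)$ individuals that select no spin, so that their factors multiply to $\exp(aB^3e_0\pm1)$. These are fewer than $n$ individuals, and the others stay idle.

As $\log(1+s)\le s$, the product in (9) is at most $\exp(aB^3Q(z)+1)$. For an unsatisfiable formula, the odds are therefore at most $\exp(-B^2+O(T))$.

For a satisfiable formula, consider the event $\|z-z^*\|_\infty\le1/(8B)$. On it, $Q(z)\ge1/2$ and $|\tau(\theta_t)|\le B^{-5}$. For the non-constant monomials, we use $\log(1+s)\ge s-s^2$. The squares sum to at most $B^{-5}\cdot aB^4\le1$, so the product is at least $\exp(B^2/2-2)$. The event allows each $\theta_t$ an interval of length at least $B^{-7}/4$, since $0<\tau'\le1$. On this interval, $|\theta_t|=O(B^{-5})$, so $f\ge1/2$ for large $v$. The event thus has probability $B^{-O(T)}$, and the odds are at least $\exp(B^2/2-O(T\log B))$.

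As $T\le B$, an answer with additive error $1/3$ decides satisfiability for large $v$. The evidence is built in time $2^{O(\sqrt v)}$, and $n^{c\log n}T^{O(1)}=2^{O(cv)}v^{O(1)}$. For small $c$, this contradicts the hypothesis. ∎

### 5.3 Comparison to Exact Algorithms

When LDJT grounds a persistent relation, it faces the same interface as the propositional algorithm [21]. This interface has $\Theta(n^2)$ random variables, so a table over it has $2^{\Theta(n^2)}$ entries. Unrolling the model avoids grounding [8], but turns trajectories into types, and counting them gives the bound $n^{2^{O(T)}}$. Theorem 9 avoids both exponential dependencies.

Golowich, Moitra, and Rohatgi also obtain an ETH-tight quasi-polynomial bound from a logarithmic memory, for planning in observable POMDPs [12]. Their bound is measured in the number of joint states, which is exponential in our setting. Approximate temporal methods for relational models such as [13] can be fast in practice, but come without a guarantee of this kind. The constants in our exponent grow quickly with $D$ and $1/(1-\lambda)$, so Theorem 9 classifies the problem and does not yet give a practical algorithm.

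## 6 Conclusion

We determine the complexity of approximate lifted temporal inference under arbitrary unary evidence for two model classes. One allows persistent relations with bounded, fading influence, and the other allows interactions of any strength through counts. In both, $O(\log n)$ consecutive vectors of counts separate the past from the future well enough for sampling to do the rest. The resulting time $n^{O(\log n)}$ is optimal under randomised ETH, up to the constant in the exponent.

Our results concern approximation and do not address Gehrke's conjecture on exact inference. Two questions remain. First, our proofs do not cover a model that has both fading relations and unrestricted interactions through counts. Second, the lower bound uses individual evidence, so fading models may admit a polynomial scheme when all evidence is symmetric.
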